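# Clustering of networked passive systems beyond trees: inherited edge indices and a priori error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustering is studied for networks of identical, minimal, passive linear subsystems on a weighted directed graph. The existing method based on edge Gramians requires the underlying graph to be a tree. Here, the graph need only contain a directed rooted spanning tree. The edges of a chosen spanning tree are ranked by indices that are always finite, can be approximated from above by semidefinite programming, and do not increase under clustering. Contracting any set of these edges preserves synchronization, with an error of at most twice the sum of their indices. On trees, this bound never exceeds the edge Gramian bound. For reversible networks, which include undirected ones, a closed-form bound in terms of effective resistances is also derived. For a uniform path with an even number $N$ of subsystems, actuated and measured in the middle, it improves the Gramian bound by a factor of at least $N/32$.

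## I. Introduction

Thermal models of buildings, power networks and groups of vehicles consist of many similar components that interact through a graph. Clustering simplifies such a model by replacing groups of components with single ones, so that the result is again a network. Since there are exponentially many clusterings, it is desirable to know in advance what each merger can cost.

Besselink, Sandberg and Johansson [1] developed a method for passive subsystems whose underlying undirected graph is a tree. They rank the edges by the entries $\pi_l^c,\pi_l^o$ of two diagonal generalized Gramians. Their main results are that contracting an edge preserves synchronization and that the reduced network inherits the Gramians. In [2], they add the error bound

$$
\|y-\hat y\|_2\le 2\sum_{l\text{ contracted}}(L_e^{-1})_{ll}\sqrt{\pi_l^c\pi_l^o}\;\|u\|_2, \tag{1}
$$

where $L_e$ is the edge Laplacian. The surveys [3, Sec. 3.2] and [4, Sec. 3.1.2] identify the extension beyond trees as a challenge, because a suitable edge system with diagonal Gramians may not exist.

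Graphs with cycles have been treated by other means. A priori bounds are available for almost equitable partitions [5] and for scalar positive networks [6], and the $\mathcal H_2$ error of clustering directed networks is analyzed in [7]. Balanced truncation gives a priori bounds for undirected passive networks [8], but its reduced vertices are not clusters. Recent work covers the limit of strong coupling inside clusters [9] and error factorizations for a given sequence of projections [10].

This paper removes the tree assumption from the method of [1], [2]. For every graph containing a directed rooted spanning tree, indices are assigned to the edges of a chosen tree. Theorem 7 shows that they are inherited under contraction and bound the error of all $2^{N-1}$ clusterings generated by this tree, where $N$ is the number of subsystems. If the graph is itself a tree, the reduced models are those of [1], and the new bound is termwise at most (1) (Theorem 8). For reversible networks, Theorem 9 gives a further bound that requires no optimization.

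Two ideas are used. First, the network is written in the cut-set coordinates of classical circuit theory, adapted to directed graphs so that clustering deletes rows and columns of a matrix pencil. Second, the real diagonal Gramians are replaced by complex diagonal multipliers that may depend on frequency. This is inspired by the scalings of structured singular value analysis [11] and by the reduction of uncertain systems [12].

Section II describes the networks and their clusterings, and Section III constructs the edge system. The indices and error bounds are developed in Section IV. Examples and conclusions follow in Sections V and VI.

*Notation.* The imaginary unit is $\mathrm i$, and $\operatorname{He}(X)=X+X^*$. The vectors $e_j$, $\mathbf 1$ and $\mathbf 1_{\mathcal C}$ are a unit vector, the all-ones vector and the indicator of a set $\mathcal C$. The norms $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the Euclidean (or spectral), $\mathcal L_2$ and $\mathcal H_\infty$ norms. All error bounds refer to zero initial conditions and $u\in\mathcal L_2$.

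## II. Problem setting

Each vertex of $\mathcal V=\{1,\dots,N\}$ carries a copy of a minimal passive system $(A,B,C)$. Thus, for some $Q\succ0$,

$$
A^{\mathrm T}Q+QA\preceq0,\qquad C=B^{\mathrm T}Q. \tag{2}
$$

The graph $\mathcal G$ has weights $w_{ij}\ge0$ for $i\ne j$, with an arc from $j$ to $i$ if $w_{ij}>0$. Its Laplacian $L$ has off-diagonal entries $-w_{ij}$ and satisfies $L\mathbf 1=0$. For arbitrary real matrices $G$ and $H$, the network is

$$
\Sigma:\quad \dot x=(I\otimes A-L\otimes BC)x+(G\otimes B)u,\qquad y=(H\otimes C)x. \tag{3}
$$

It *synchronizes* if $x_i(t)-x_j(t)\to0$ for all $i,j$ whenever $u=0$.

**Assumption 1.** The graph $\mathcal G$ contains a directed rooted spanning tree.

This holds if and only if zero is a simple eigenvalue of $L$, and it is necessary for the synchronization of integrators [13].

The following data determine how vertices are averaged within a cluster.

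**Definition 1.** A *weighting* assigns to each vertex a level $\kappa_i\in\{1,2,\dots\}$ and a mass $\mu_i>0$. With $\mathcal V_a=\{i:\kappa_i=a\}$, it is required that $\mathcal V_1\neq\emptyset$ and that

1. $\kappa_j\le\kappa_i$ whenever $w_{ij}>0$;
2. $\sum_{i\in\mathcal V_a}\mu_i(L)_{ij}\ge0$ for all $a$ and all $j\in\mathcal V_a$.

A *canonical* weighting always exists. Its levels are the strongly connected components in topological order. On each component, $\mu$ is a positive left null vector of the Laplacian of the induced subgraph. For a connected undirected graph, there is one level and one may take $\mu=\mathbf 1$. Throughout, $\Upsilon=\operatorname{diag}(\mu)$.

For a nonempty set $\mathcal C\subseteq\mathcal V$, let $\hat\kappa_{\mathcal C}$ be its lowest level, and let $\hat\mu_{\mathcal C}$ be the total mass of its vertices of that level. The probability vector $p_{\mathcal C}$ has entries $\mu_i/\hat\mu_{\mathcal C}$ on these vertices and is zero elsewhere.

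Given a partition of $\mathcal V$ into clusters $\mathcal C$, let $V$ and $W$ have columns $\mathbf 1_{\mathcal C}$ and $p_{\mathcal C}$, so that $W^{\mathrm T}V=I$. The reduced network, with output $\hat y$, has the form (3) with

$$
\hat L=W^{\mathrm T}LV,\qquad \hat G=W^{\mathrm T}G,\qquad \hat H=HV. \tag{4}
$$

The matrix $\hat L$ has zero row sums and nonpositive off-diagonal entries, so it is a Laplacian. For strongly connected graphs, (4) is the usual aggregation with Perron weights [6], [7].

## III. Edge system and synchronization

Fix a weighting. The candidate mergers are specified by a tree.

**Definition 2.** A tree $\mathcal T$ on $\mathcal V$ with root $r$ is *admissible* if $\kappa_{l'}\le\kappa_l$ for every $l\ne r$, where $l'$ denotes the parent of $l$.

Every directed rooted spanning tree of $\mathcal G$ is admissible, but $\mathcal T$ need not be a subgraph of $\mathcal G$. The edge $\{l,l'\}$ is labelled $l$ and has level $\kappa_l$. The set of tree edges is $\mathcal E$.

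For a set $\mathcal K\subseteq\mathcal E$ of kept edges, contracting the other edges produces $|\mathcal K|+1$ clusters. The resulting network (4) is denoted by $\hat\Sigma_{\mathcal K}$. Every partition arises from some admissible tree. Indeed, one can attach the vertices of each cluster to one of its vertices of lowest level, and then attach these representatives to a representative of level one.

Let $\nu=p_{\mathcal V}$. The rows of $L$ indexed by $\mathcal V_1$ are supported in $\mathcal V_1$ and sum to zero. The nonnegative sums in Definition 1 therefore vanish for $a=1$, so $\nu^{\mathrm T}L=0$.

Let $\mathcal D_l$ consist of $l$ and its descendants. Define $E$, $\Psi$ and $\Phi$ by the columns

$$
e_l-e_{l'},\qquad \psi_l=\mathbf 1_{\mathcal D_l}-(\nu^{\mathrm T}\mathbf 1_{\mathcal D_l})\mathbf 1,\qquad \phi_l=\hat\mu_{\mathcal D_l}(p_{\mathcal D_l}-\nu),
$$

for $l\in\mathcal E$. Then $E^{\mathrm T}\Psi=I$, $\nu^{\mathrm T}\Psi=0$ and $E^{\mathrm T}\mathbf 1=\Phi^{\mathrm T}\mathbf 1=0$. In particular, $\mathbf 1\nu^{\mathrm T}+\Psi E^{\mathrm T}=I$. Set

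$$
M=\Phi^{\mathrm T}\Psi,\qquad S=\Phi^{\mathrm T}L\Psi,\qquad b=\Phi^{\mathrm T}G,\qquad c=H\Psi .
$$

In the coordinates $x_0=(\nu^{\mathrm T}\otimes I)x$ and $x_e=(E^{\mathrm T}\otimes I)x$, the network splits into a *mean system* and an *edge system*,

$$
\begin{aligned}
\dot x_0&=Ax_0+(\nu^{\mathrm T}G\otimes B)u, & y_0&=(H\mathbf 1\otimes C)x_0,\\
(M\otimes I)\dot x_e&=(M\otimes A-S\otimes BC)x_e+(b\otimes B)u, & y_e&=(c\otimes C)x_e,
\end{aligned} \tag{5}
$$

with $y=y_0+y_e$.

**Lemma 1.** *Let Assumption 1 hold, and order the edges by level. Then $M$ and $S$ are block lower triangular, and their diagonal blocks satisfy $M_a=M_a^{\mathrm T}\succ0$ and $\operatorname{He}(S_a)\succ0$.*

*Proof.* Multiples of $\nu$ in $\phi_l$ contribute neither to $M$ nor to $S$. Up to such a multiple, $\phi_l$ equals $\Upsilon\psi_l$ on level $\kappa_l$ and zero elsewhere. Moreover, $\psi_k$ and $L\psi_k$ vanish on all levels below $\kappa_k$. This gives the triangular structure, with

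$$
M_a=\Psi_a^{\mathrm T}\Upsilon_a\Psi_a,\qquad S_a=\Psi_a^{\mathrm T}P_a\Psi_a .
$$

Here $\Upsilon_a$ and $P_a$ are the principal submatrices of $\Upsilon$ and $\Upsilon L$ on $\mathcal V_a$. The columns of $\Psi_a$ are the $\psi_k$ of level $a$, restricted to $\mathcal V_a$.

A combination of these $\psi_k$ vanishes on lower levels, and its coefficients are its differences across the edges of level $a$. Hence $\Psi_a$ has full column rank and $M_a\succ0$. Next, for real $\xi$,

$$
2\xi^{\mathrm T}P_a\xi=\sum_{\substack{i,j\in\mathcal V_a\\ i\ne j}}\mu_iw_{ij}(\xi_i-\xi_j)^2+\sum_{i\in\mathcal V_a}(P_a\mathbf 1+P_a^{\mathrm T}\mathbf 1)_i\,\xi_i^2 .
$$

Both $P_a\mathbf 1$ and $P_a^{\mathrm T}\mathbf 1$ are nonnegative. If the expression vanishes, then $\xi$ is constant along arcs inside $\mathcal V_a$ and zero at every vertex that receives an arc from a lower level. Following directed paths from a root of $\mathcal G$ shows that $\xi=0$ if $a>1$, and that $\xi$ is constant if $a=1$. Since $\nu^{\mathrm T}\Psi=0$, the range of $\Psi_1$ contains no nonzero constant. ∎

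A subscript $\mathcal K$ will denote the restriction of all edge indices of a matrix to $\mathcal K$.

**Lemma 2.** *The pair $(\hat\kappa,\hat\mu)$ is a weighting for $\hat\Sigma_{\mathcal K}$, and the contracted tree is admissible. With these choices, $\hat\Sigma_{\mathcal K}$ has the same mean system as $\Sigma$, and its edge system is given by $(M_{\mathcal K},S_{\mathcal K},b_{\mathcal K},c_{\mathcal K})$.*

*Proof.* An arc from a cluster $\mathcal C'$ to a cluster $\mathcal C$ requires $w_{ij}>0$ for some $j\in\mathcal C'$ and some $i\in\mathcal C$ of level $\hat\kappa_{\mathcal C}$. Hence $\hat\kappa_{\mathcal C'}\le\hat\kappa_{\mathcal C}$.

Let $\mathcal U$ contain the vertices of level $a$ that lie in clusters of level $a$. For such a cluster $\mathcal C'$,

$$
\sum_{\hat\kappa_{\mathcal C}=a}\hat\mu_{\mathcal C}(\hat L)_{\mathcal C\mathcal C'}=\sum_{j\in\mathcal C'\cap\mathcal V_a}\ \sum_{i\in\mathcal U}\mu_i(L)_{ij}\ge0,
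$$

because the omitted terms with $i\in\mathcal V_a\setminus\mathcal U$ are nonpositive. Thus $(\hat\kappa,\hat\mu)$ is a weighting. The level of a cluster is that of its vertex nearest to the root, which gives admissibility.

A union of clusters has the same lowest level, and the same mass on that level, in both networks. The matrices $V$ and $W$ map its reduced indicator and probability vectors to the original ones. Together with $W^{\mathrm T}V=I$, this gives $W\hat\nu=\nu$, $V\hat\Psi=\Psi_{\mathcal K}$ and $W\hat\Phi=\Phi_{\mathcal K}$. Substitution of (4) proves the last statement. ∎

The same identities show that contracting edges in stages gives the same network as contracting them at once.

**Theorem 3.** *Under Assumption 1, every $\hat\Sigma_{\mathcal K}$, including $\hat\Sigma_{\mathcal E}=\Sigma$, satisfies Assumption 1 and synchronizes.*

*Proof.* The properties in Lemma 1 pass to principal submatrices. Thus $M_{\mathcal K}$ is nonsingular, as is $sM_{\mathcal K}+S_{\mathcal K}$ for $\operatorname{Re}s\ge0$. Every eigenvalue $\lambda$ of $M_{\mathcal K}^{-1}S_{\mathcal K}$ therefore has positive real part. By Lemma 2, $\hat L$ is similar to $\operatorname{diag}(0,M_{\mathcal K}^{-1}S_{\mathcal K})$, so its zero eigenvalue is simple.

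The remaining argument is standard (cf. [14]). If $(A-\lambda BC)v=sv$ with $v\neq0$, then (2) gives
$$(\operatorname{Re}s)\,v^*Qv\le-(\operatorname{Re}\lambda)\|Cv\|^2.$$
If $\operatorname{Re}s\ge0$, then $Cv=0$ and $Av=sv$, contradicting observability. Hence the edge system is asymptotically stable. ∎

## IV. Model reduction through clustering

### A. Edge controllability and observability

In [1], the Laplacian is factored as $L=FE^{\mathrm T}$, where $E$ is the incidence matrix of the underlying undirected graph. For a tree, this is the matrix $E$ above. With $L_e=E^{\mathrm T}F$, the generalized edge Gramians are given by diagonal $\Pi^c,\Pi^o\succeq0$ satisfying

$$
\operatorname{He}(L_e\Pi^c)\succeq E^{\mathrm T}GG^{\mathrm T}E,\qquad \operatorname{He}(\Pi^oL_e)\succeq F^{\mathrm T}H^{\mathrm T}HF. \tag{6}
$$

**Remark 1.** The products $\pi_l^c\pi_l^o$ cannot rank the edges of a cycle. Apply (6) to all edges of an undirected graph, so that $F=E\Omega$ with $\Omega$ the diagonal matrix of weights. Let $f$ be the signed indicator of a cycle, so $Ef=0$. Both sides of the first inequality vanish as quadratic forms at $f$. Their difference is positive semidefinite and hence annihilates $f$, which gives $E\Omega\Pi^cf=0$. Thus $\Omega\Pi^c$ is constant on the cycle. Testing the second inequality with $\Omega^{-1}f$ gives the same conclusion for $\Pi^o\Omega^{-1}$. Consequently, $\pi_l^c\pi_l^o$ is constant on every cycle. ◁

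The replacement for (6) uses the pencil $Z(\omega)=S+\mathrm i\omega M$. A nonempty set of tree edges of equal level is called a *group*. In particular, each single edge is a group.

**Definition 3.** Let $\mathcal J$ be a group. A *multiplier* for $\mathcal J$ is a complex diagonal matrix $D$ whose entries on $\mathcal J$ have a common value $d$. The number $\gamma^c_{\mathcal J}$ is the infimum of all $\gamma$ such that, for each $\omega\ge0$, some multiplier with $|d|\le\gamma$ satisfies

$$
\operatorname{He}(Z(\omega)D)\succeq bb^{\mathrm T}. \tag{7}
$$

The number $\gamma^o_{\mathcal J}$ is defined in the same way by

$$
\operatorname{He}(DZ(\omega))\succeq c^{\mathrm T}c. \tag{8}
$$

The *index* of $\mathcal J$ is $\sigma_{\mathcal J}=(\gamma^c_{\mathcal J}\gamma^o_{\mathcal J})^{1/2}$, written $\sigma_l$ if $\mathcal J=\{l\}$.

The indices do not depend on the subsystems. By transposition, (8) is (7) for the data $(M^{\mathrm T},S^{\mathrm T},c^{\mathrm T})$.

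The following scaling fact will be used twice. Let $P$ be block lower (upper) triangular with respect to the levels, with diagonal blocks satisfying $\operatorname{He}(P_a)\succ0$. Then

$$
\operatorname{He}(P\Theta)\succ0\quad\text{for }\Theta=\operatorname{diag}(\eta^{\kappa_l})\text{ and all large (small) }\eta>0. \tag{9}
$$

Indeed, $\Theta^{-1/2}P\Theta^{1/2}$ tends to the block diagonal part of $P$.

For computation, put $\theta=\omega/(1+\omega)$ and $\tilde Z(\theta)=(1-\theta)S+\mathrm i\theta M$. Then (7) becomes

$$
\operatorname{He}(\tilde Z(\theta)D)\succeq(1-\theta)bb^{\mathrm T}. \tag{10}
$$

Given a grid $0=\theta_0<\dots<\theta_q=1$, consider multipliers $D_1,\dots,D_q$ such that $D_k$ satisfies (10) at $\theta_{k-1}$ and at $\theta_k$. Let $\bar\gamma$ be the infimum of $\max_k|d_k|$. This is the value of a finite semidefinite program.

**Theorem 4.** *Under Assumption 1, $\gamma^c_{\mathcal J}\le\bar\gamma<\infty$ for every group and every grid. Moreover, $\bar\gamma\to\gamma^c_{\mathcal J}$ as the mesh size tends to zero. The corresponding statements hold for $\gamma^o_{\mathcal J}$.*

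*Proof.* Since (10) is affine in $\theta$, the matrix $D_k$ satisfies it on all of $[\theta_{k-1},\theta_k]$. Hence $\gamma^c_{\mathcal J}\le\bar\gamma$.

By Lemma 1, there is a small $\beta\in(0,\pi/2)$ with $\operatorname{He}(e^{-\mathrm i\beta}S_a)\succ0$ for all $a$. Also $\operatorname{He}(\mathrm ie^{-\mathrm i\beta}M_a)=2(\sin\beta)M_a\succ0$. By (9), some $X=e^{-\mathrm i\beta}\Theta$ satisfies

$$
\operatorname{He}(\tilde Z(\theta)X)\succ0
$$

at $\theta=0$ and $\theta=1$, and hence uniformly on $[0,1]$. The matrix $X$ is constant on levels, so a large multiple of it is feasible for every grid.

Finally, let $\gamma>\gamma^c_{\mathcal J}$. For each $\theta\in[0,1]$, some multiplier with $|d|<\gamma$ satisfies (10), where $D=0$ serves at $\theta=1$. Adding a small multiple of $X$ makes the inequality strict while keeping $|d|<\gamma$. It then holds on a neighbourhood of $\theta$. By compactness, every interval of a sufficiently fine grid lies in one such neighbourhood, so $\bar\gamma\le\gamma$. The argument for $\gamma^o_{\mathcal J}$ uses the transposed data. ∎

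**Remark 2.** The indices detect strong couplings even inside cycles. Let $\mathcal G$ be strongly connected, and increase $w_{ll'}$ and $w_{l'l}$ by $\lambda/\mu_l$ and $\lambda/\mu_{l'}$. This only adds $\lambda e_le_l^{\mathrm T}$ to $S$, and $\sigma_l=O(1/\lambda)$ as $\lambda\to\infty$.

To see this, let $\tilde Z$ be the unmodified pencil, and scale $X$ so that $\operatorname{He}(\tilde ZX)\succeq bb^{\mathrm T}+2I$ on $[0,1]$. Put $X'=X(I-e_le_l^{\mathrm T})$. For some large $\alpha$,
$$\operatorname{He}(\tilde ZX')+2\alpha e_le_l^{\mathrm T}\succeq bb^{\mathrm T}+I\quad\text{on }[0,1].$$
If $1-\theta\ge2\alpha\max_\theta\|\tilde Z(\theta)\|/\lambda$, then $D=(1-\theta)X'+(\alpha/\lambda)e_le_l^{\mathrm T}$ satisfies the modified inequality (10). Otherwise, $D=(1-\theta)X$ does. In both cases the $l$-th entry is $O(1/\lambda)$. Observability is treated by transposition. ◁

### B. One-step reduction

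Define the stable transfer matrix

$$
T_{\mathcal K}(s)=c_{\mathcal K}(sM_{\mathcal K}+S_{\mathcal K})^{-1}b_{\mathcal K},\qquad T_\emptyset=0.
$$

For integrator subsystems, $T_{\mathcal E}-T_{\mathcal K}$ is the reduction error. A storage function of the Kronecker form used in [1], [2] shows that integrators are the worst case.

**Lemma 5.** *Under Assumption 1, the output of $\hat\Sigma_{\mathcal K}$ satisfies $\|y-\hat y\|_2\le\|T_{\mathcal E}-T_{\mathcal K}\|_\infty\|u\|_2$.*

*Proof.* The mean systems cancel by Lemma 2. Stacking the two edge systems gives

$$
\dot\xi=(I\otimes A-L_\Delta\otimes BC)\xi+(b_\Delta\otimes B)u,\qquad y-\hat y=(c_\Delta\otimes C)\xi,
$$

where $-L_\Delta$ is Hurwitz and $c_\Delta(sI+L_\Delta)^{-1}b_\Delta=T_{\mathcal E}-T_{\mathcal K}$. For $\gamma>\|T_{\mathcal E}-T_{\mathcal K}\|_\infty$, the bounded real lemma [15] provides $P\succ0$ with

$$
\begin{bmatrix}-\operatorname{He}(PL_\Delta)+c_\Delta^{\mathrm T}c_\Delta&Pb_\Delta\\ b_\Delta^{\mathrm T}P&-\gamma^2I\end{bmatrix}\prec0 .
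$$

With $\zeta=(I\otimes C)\xi$, this inequality and (2) yield

$$
\frac{d}{dt}\,\xi^{\mathrm T}(P\otimes Q)\xi\le-2\zeta^{\mathrm T}(PL_\Delta\otimes I)\zeta+2\zeta^{\mathrm T}(Pb_\Delta\otimes I)u\le\gamma^2\|u\|^2-\|y-\hat y\|^2 .
$$

Integration completes the proof. ∎

The next lemma bounds the cost of contracting a group, whatever has been contracted before.

**Lemma 6.** *Let Assumption 1 hold, and let $\mathcal J\subseteq\mathcal K$ be a group with index $\sigma_{\mathcal J}$ in $\Sigma$. Then $\|T_{\mathcal K}-T_{\mathcal K\setminus\mathcal J}\|_\infty\le2\sigma_{\mathcal J}$.*

*Proof.* The transfer matrices are real rational, so it suffices to consider $\omega\ge0$. Take multipliers satisfying (7) and (8), with values $d^c$ and $d^o$ on $\mathcal J$. Since they are diagonal,

$$
(ZD)_{\mathcal K}=Z_{\mathcal K}D_{\mathcal K},\qquad (DZ)_{\mathcal K}=D_{\mathcal K}Z_{\mathcal K}. \tag{11}
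$$

Both inequalities therefore remain true after restriction to $\mathcal K$.

Partition $Z_{\mathcal K}$ according to $(\mathcal K\setminus\mathcal J,\mathcal J)$. By Lemma 1, $Z_{11}$ and $Z_{\mathcal K}$ are nonsingular, and so is $\Lambda=Z_{22}-Z_{21}Z_{11}^{-1}Z_{12}$. Set

$$
U_c=\begin{bmatrix}-Z_{21}Z_{11}^{-1}&I\end{bmatrix},\quad U_o=\begin{bmatrix}-Z_{11}^{-1}Z_{12}\\ I\end{bmatrix},\quad \tilde b=U_cb_{\mathcal K},\quad \tilde c=c_{\mathcal K}U_o .
$$

Block inversion gives $T_{\mathcal K}(\mathrm i\omega)-T_{\mathcal K\setminus\mathcal J}(\mathrm i\omega)=\tilde c\Lambda^{-1}\tilde b$, a factorization of the type used in [10]. Congruence of the restricted inequalities with $U_c$ and $U_o$ gives

$$
\operatorname{He}(d^c\Lambda)\succeq\tilde b\tilde b^*,\qquad \operatorname{He}(d^o\Lambda)\succeq\tilde c^*\tilde c .
$$

For a unit vector $u$, let $v=\Lambda^{-1}\tilde bu$ and $q=|v^*\Lambda v|$. Then

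$$
q^2=|v^*\tilde bu|^2\le\|\tilde b^*v\|^2\le2|d^c|\,q .
$$

Hence $\|\tilde cv\|^2\le2|d^o|\,q\le4|d^c||d^o|$. Taking infima proves the claim. ∎

### C. Inheritance and multi-step reduction

The main result can now be stated.

**Theorem 7.** *Consider the network (3) with identical, minimal, passive subsystems, and let Assumption 1 hold. Fix a weighting and an admissible tree. Then all indices are finite, and the following hold for every $\mathcal K\subseteq\mathcal E$.*

1. *The network $\hat\Sigma_{\mathcal K}$ satisfies Assumption 1 and synchronizes.*
2. *For every group $\mathcal J\subseteq\mathcal K$, its index in $\hat\Sigma_{\mathcal K}$, with the weighting and tree of Lemma 2, is at most $\sigma_{\mathcal J}$.*
3. *For every partition of $\mathcal E\setminus\mathcal K$ into groups $\mathcal J_1,\dots,\mathcal J_q$,*

$$
\|y-\hat y\|_2\le2\sum_{k=1}^q\sigma_{\mathcal J_k}\,\|u\|_2 . \tag{12}
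$$

*In particular, $\|y-\hat y\|_2\le2\sum_{l\notin\mathcal K}\sigma_l\,\|u\|_2$.*

*Proof.* Finiteness is Theorem 4, and the first item is Theorem 3. The second follows from Lemma 2 and (11). For the third, contract the groups one after another. Lemma 6 and the triangle inequality give $\|T_{\mathcal E}-T_{\mathcal K}\|_\infty\le2\sum_k\sigma_{\mathcal J_k}$, and Lemma 5 applies. ∎

A model with $k$ clusters is thus obtained by keeping the $k-1$ edges of largest index. The indices need to be computed only once for all $k$, and the values from any grid in Theorem 4 give a valid bound.

### D. Comparison on trees

**Theorem 8.** *Let Assumption 1 hold, and let the underlying undirected graph be a tree. Take a canonical weighting, and let $\mathcal T$ be this tree, rooted in $\mathcal V_1$. Then $\hat\Sigma_{\mathcal K}$ is the network obtained by repeating the one-step clustering of [1]. For all diagonal solutions $\Pi^c,\Pi^o\succeq0$ of (6) and every edge $l$,*

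$$
\sigma_l\le(L_e^{-1})_{ll}\sqrt{\pi_l^c\pi_l^o}.
$$

*Proof.* The columns of $F$ are $f_k=w_{kk'}e_k-w_{k'k}e_{k'}$. Here $w_{kk'}>0$, because the root reaches every vertex. For each subtree $\mathcal C$ and each edge $k$ inside it,

$$
p_{\mathcal C}^{\mathrm T}f_k=0. \tag{13}
$$

Indeed, if $k$ and $k'$ lie in the same strongly connected component, stationarity of $\mu$ across this edge gives $\mu_kw_{kk'}=\mu_{k'}w_{k'k}$. Otherwise, $w_{k'k}=0$ and $(p_{\mathcal C})_k=0$.

Since $w_{kk'}>0$, the equations (13) determine a probability vector on $\mathcal C$ uniquely. Each one-step projection in [1] has stochastic columns and annihilates the column of $F$ belonging to the contracted edge. The reduced $F$ consists of the other projected columns. The product of these projections therefore satisfies (13) and equals $W$.

By (13), $\nu^{\mathrm T}F=0$, and $S=\Phi^{\mathrm T}F$ is diagonal with entries $s_l=\mu_lw_{ll'}>0$. Moreover, $\Psi L_e=\Psi E^{\mathrm T}F=F$, so

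$$
ML_e=S,\qquad ME^{\mathrm T}G=b,\qquad HF=cL_e .
$$

Put $\tau_l=(L_e^{-1})_{ll}=(M)_{ll}/s_l$. Congruence with $M$ and $L_e^{-1}$ turns (6) into

$$
\operatorname{He}(M\Pi^cS)\succeq bb^{\mathrm T},\qquad \operatorname{He}(M^{\mathrm T}\Pi^oS^{-1})\succeq c^{\mathrm T}c. \tag{14}
$$

It suffices to show that $\gamma_l^c\le\tau_ly_l$ whenever $Y=\operatorname{diag}(y_k)\succeq0$ satisfies $\operatorname{He}(MY)\succeq bb^{\mathrm T}$. The same argument applies to the transposed data, and $s_l$ cancels in the product $\gamma_l^c\gamma_l^o$.

Let $\omega>0$ and $\tau>\tau_l$. Set $J=I-2e_le_l^{\mathrm T}$ and $D_0=\tau I+J/(\mathrm i\omega)$. The diagonal blocks of $\operatorname{He}(ZD_0)$ are

$$
2\tau S_a+M_aJ_a+J_aM_a .
$$

They agree with $2\tau S_a+2M_a$ except in row and column $l$, where the only nonzero entry is the diagonal one, $2(\tau s_l-(M)_{ll})>0$. They are thus positive definite. By (9), there is a positive diagonal $\Theta$, scaled so that $(\Theta)_{ll}=1$, with $\operatorname{He}(ZD_0\Theta)\succ0$. Now take

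$$
D=\frac{Y}{\mathrm i\omega}+y_lD_0\Theta .
$$

Its $l$-th entry is $\tau y_l$. Since $SY$ is real and diagonal, $\operatorname{He}(ZD)\succeq\operatorname{He}(MY)\succeq bb^{\mathrm T}$.

For $\omega=0$, note that $2s_l\tau_ly_l=2(M)_{ll}y_l\ge(bb^{\mathrm T})_{ll}$. Any real $l$-th entry larger than $\tau_ly_l$, together with sufficiently large other entries, gives $2SD\succeq bb^{\mathrm T}$. ∎

### E. A closed-form bound for reversible networks

The network is *reversible* if $\mu_iw_{ij}=\mu_jw_{ji}$ for some positive masses $\mu$. These masses form a weighting with one level, so every tree is admissible. Let $R_l$ be the effective resistance between $l$ and $l'$ for the conductances $\mu_iw_{ij}$.

If the underlying graph is the tree $\mathcal T$, two more quantities are used. Let $m_{lj}$ be the mass on the side of edge $l$ that does not contain $j$. Let $m'_{lj}$ be the mass of the path from $j$ to the nearer endpoint of this edge, both ends included.

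**Theorem 9.** *Let the network (3) be reversible and satisfy Assumption 1. For every tree $\mathcal T$ and every $\mathcal K\subseteq\mathcal E$,*

$$
\|y-\hat y\|_2\le\sum_{l\notin\mathcal K}R_l\Big(\sum_j\alpha_{lj}\|He_j\|\Big)\Big(\sum_j\alpha_{lj}\mu_j\|G^{\mathrm T}e_j\|\Big)\|u\|_2 \tag{15}
$$

*holds with $\alpha_{lj}=3/2$. If the underlying graph is $\mathcal T$, it holds with $\alpha_{lj}=m_{lj}/(m_{lj}+m'_{lj})$.*

For an undirected graph with $\mu=\mathbf 1$, $G=e_i$ and $H=e_j^{\mathrm T}$, the error gain is thus at most $\frac94\sum_{l\notin\mathcal K}R_l$, whatever the size of the network.

*Proof.* Contraction preserves reversibility and, by Rayleigh's shorting law [16], does not increase effective resistances. It adds columns of $H$ and rows of $\Upsilon G$. On a tree, it preserves $m_{lj}$ and does not decrease $m'_{lj}$. Thus the term of edge $l$ in (15) cannot increase when other edges are contracted. By Lemma 5 and the triangle inequality, it suffices to treat one edge $l$ at one frequency $\omega>0$.

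Let $P=\Upsilon(\mathrm i\omega I+L)$, which is complex symmetric. Put $g=e_l-e_{l'}$ and $\rho=g^{\mathrm T}P^{-1}g$. An eigenvector expansion writes $\rho$ as a positive combination of terms $(\lambda+\mathrm i\omega)^{-1}$ with $\lambda>0$, whose value at $\omega=0$ is $R_l$. Hence $0<|\rho|\le R_l$. Set $\xi=P^{-1}g/\rho$. Since the range of $V$ is $\ker g^{\mathrm T}$, the one-step error is

$$
H\big(P^{-1}-V(V^{\mathrm T}PV)^{-1}V^{\mathrm T}\big)\Upsilon G=\rho\,H\xi\xi^{\mathrm T}\Upsilon G .
$$

It remains to prove $|\xi_j|\le\alpha_{lj}$. With $\mathcal I=\mathcal V\setminus\{l,l'\}$,

$$
\xi_l-\xi_{l'}=1,\qquad \mu^{\mathrm T}\xi=0,\qquad (P\xi)_j=0\quad(j\in\mathcal I). \tag{16}
$$

*General graphs.* The last equation reads $(\mathrm i\omega+\sum_{k\neq j}w_{jk})\xi_j=\sum_{k\ne j}w_{jk}\xi_k$. Hence the largest modulus of $\xi$ occurs at $l$ or $l'$.

Let $L_0$ and $\mu_0$ be the restrictions of $L$ and $\mu$ to $\mathcal I$. For $k\in\{l,l'\}$, put $v_k=(w_{jk})_{j\in\mathcal I}$ and

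$$
h_k(t)=\mu_0^{\mathrm T}e^{-L_0t}v_k,\qquad q_k=\mu_k+\int_0^\infty e^{-\mathrm i\omega t}h_k(t)\,dt .
$$

Eliminating the entries on $\mathcal I$ from (16) gives $q_l\xi_l+q_{l'}\xi_{l'}=0$.

Each $h_k$ is nonincreasing, because $\mu_0^{\mathrm T}L_0$, $e^{-L_0t}$ and $v_k$ are entrywise nonnegative. The matrix $L_0$ is self-adjoint and positive definite in the mass inner product, so $h_k(t)\to0$. Since $v_l+v_{l'}=L_0\mathbf 1$, it also follows that

$$
h_l+h_{l'}=\sum_n\beta_ne^{-\lambda_nt},\qquad \beta_n\ge0,\quad\lambda_n>0 .
$$

Integration by parts, monotonicity of the $h_k$ and the Cauchy–Schwarz inequality give

$$
\begin{aligned}
|q_l|+|q_{l'}|&\le\mu_l+\mu_{l'}+\sum_n\frac{\beta_n}{\omega}\int_0^\infty|1-e^{-\mathrm i\omega t}|\,\lambda_ne^{-\lambda_nt}\,dt\\
&\le\mu_l+\mu_{l'}+\sqrt2\sum_n\frac{\beta_n}{|\lambda_n+\mathrm i\omega|}\le2\,|q_l+q_{l'}| .
\end{aligned}
$$

For the last step, all terms of $q_l+q_{l'}=\mu_l+\mu_{l'}+\sum_n\beta_n/(\lambda_n+\mathrm i\omega)$ lie in the closed fourth quadrant $\mathcal Q$. The sum of their moduli is therefore at most $\sqrt2\,|q_l+q_{l'}|$.

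Now $\xi_l=q_{l'}/(q_l+q_{l'})$ and $\xi_{l'}=-q_l/(q_l+q_{l'})$. Their moduli sum to at most two and differ by at most one, so both are at most $3/2$.

*Trees.* Remove edge $l$, and root the two halves at its endpoints. Let $\mathcal B_v$ be the branch rooted at a vertex $v$, and put $a_v=\sum_{k\in\mathcal B_v}\mu_k\xi_k$. If $k$ is a child of $v$, joined to it by a resistance $R$, then summing the last equation of (16) over $\mathcal B_k$ gives $\xi_v=\xi_k+\mathrm i\omega Ra_k$. Thus $\bar\xi_va_k=\bar\xi_ka_k-\mathrm i\omega R|a_k|^2$, and induction from the leaves shows that

$$
\bar\xi_va_k\in\mathcal Q,\qquad \operatorname{Re}(\bar\xi_va_k)=\sum_{i\in\mathcal B_k}\mu_i|\xi_i|^2 \tag{17}
$$

whenever $k=v$ or $k$ is a child of $v$. Expanding $|\xi_k+\mathrm i\omega Ra_k|^2$ then gives $|\xi_v|\ge|\xi_k|$.

By symmetry, let $j$ lie on the side of $l$, and assume $\xi_j\ne0$. For $v$ on the path from $j$ to $l$, let $n_v$ be the mass of the path from $j$ to $v$. The claim is that $|a_v|\ge n_v|\xi_j|$. For $v=j$, this follows from (17).

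If $k$ is the child of $v$ on the path, then (17) gives $a_v=a_k+q\xi_v$ with $q\in\mathcal Q$ and $\operatorname{Re}q\ge\mu_v$. For $q,z\in\mathcal Q$ one has $\operatorname{Re}(\bar qz)\ge\operatorname{Re}q\operatorname{Re}z$. Hence, inductively,

$$
|a_v|^2=|a_k|^2+2\operatorname{Re}(\bar q\,\bar\xi_va_k)+|q\xi_v|^2\ge(n_k+\mu_v)^2|\xi_j|^2,
$$

which proves the claim.

Finally, $a_{l'}=-a_l\ne0$ by (16). By (17) and the Cauchy–Schwarz inequality, $\xi_{l'}=\bar z\,a_{l'}$ for some $z\in\mathcal Q$ with $\operatorname{Re}z\ge1/m_{lj}$. Since $n_l=m'_{lj}$,

$$
1=|\xi_l+\bar z\,a_l|^2=|\xi_l|^2+2\operatorname{Re}(\bar z\,\bar\xi_la_l)+|za_l|^2\ge\Big(1+\frac{m'_{lj}}{m_{lj}}\Big)^2|\xi_j|^2 . \qquad∎
$$

## V. Illustrative examples

*A corridor.* The example in [1] is a path of six rooms, actuated and measured in the third. Consider its extension to any even number $N$ of vertices, with unit weights, $\mu=\mathbf 1$ and $G=H^{\mathrm T}=e_h$, where $h=N/2$. Root the path at $N$, so that edge $l$ joins $l$ and $l+1$. With $\delta_l=\min\{l,N-l\}$,

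$$
S=I,\qquad (M)_{kl}=\frac{k(N-l)}{N}\ \ (k\le l),\qquad c=b^{\mathrm T},\qquad |b_l|=\frac{\delta_l}{N}.
$$

The static error for integrators is $\varepsilon=\sum_{l\notin\mathcal K}\delta_l^2/N^2$. In Theorem 9, $R_l=1$ and $\alpha_{lh}\le2\delta_l/N$. For every $\mathcal K$, the worst-case error gain over all passive subsystems therefore lies between $\varepsilon$ and $4\varepsilon$.

Now let $\Pi$ be either Gramian in (6). The $(h,h)$ entry of its inequality gives $\pi_h\ge1/4$. The $2\times2$ principal minors of $\operatorname{He}(M\Pi)\succeq0$, which follows from (14), give

$$
(M)_{ll}\,\pi_l\ge\frac{\pi_h(M)_{lh}^2}{4(M)_{hh}}\ge\frac{\delta_l^2}{16N}.
$$

Since $L_e^{-1}=M$, the gain in (1) is at least $N\varepsilon/8$, however the Gramians are chosen. Thus (15) improves (1) by a factor of at least $N/32$ for every nontrivial clustering of neighbours.

Theorem 7 alone also gives an improvement of order $N$ when at least $N/2$ edges are contracted. In that case $\varepsilon\ge N/96$, so the gain in (1) is at least $N^2/768$. Treating the contracted edges as one group, with $D=\frac12\|b\|^2I$, gives a gain of at most $\|b\|^2\le N/4$ in (12).

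If instead $G=H^{\mathrm T}=e_1$, then $\alpha_{l1}=b_l=(N-l)/N$. The gain in (15) then equals the error gain for integrators, for every $\mathcal K$.

*A directed ring.* Consider a directed cycle with $N\ge3$, unit weights and $G=H^{\mathrm T}=e_1$. It is neither a tree nor reversible. With $\mu=\mathbf 1$, both (7) and (8) hold for $D=dI$, where

$$
d=b^{\mathrm T}\operatorname{He}(S)^{-1}b=\big((L+L^{\mathrm T})^{+}\big)_{11}=\frac{N^2-1}{12N}
$$

and $+$ denotes the pseudoinverse. By (12), every clustering has an error gain of at most $N/6$. On the other hand,

$$
T_{\mathcal E}(\mathrm i\omega)=\frac1N\sum_{k=1}^{N-1}\frac1{\mathrm i\omega+1-e^{2\pi\mathrm ik/N}} .
$$

All terms have positive real part, and at $\omega=\sin(2\pi/N)$ the first contributes at least $N/(2\pi^2)$. For integrators and $\mathcal K=\emptyset$, the bound is therefore tight within a factor $\pi^2/3$.

## VI. Conclusions

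Edge-based clustering of identical passive subsystems has been extended from trees to all graphs containing a directed rooted spanning tree. Synchronization is preserved, the edge indices are inherited, and the resulting error bound is never larger than the Gramian bound on trees. For reversible networks, effective resistances give an explicit alternative. The bounds depend on the chosen tree, and they are not claimed to identify the clustering with the smallest error.
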